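# Valid Generalisation in Kernel Classes and the Moment Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\mathcal H$ be the unit ball of the reproducing kernel Hilbert space of a continuous translation-invariant kernel, on a compact subset of $\Re^d$ with non-empty interior. We ask whether $\mathcal H$ validly generalises itself from approximate interpolation, the same tolerance $\eta$ being used on and off the sample. We show that, finite-dimensional spaces apart, it does so if and only if the spectral measure lies on a line through the origin, has no atom at the origin, and is determined by its moments. For kernels with a totally positive factor, we find the governing dimension and the least sufficient sample length exactly. For the Gaussian kernel on any interval, the dimension is within $2$ of $8\pi/\eta^4$, although the pseudo-dimension is infinite. The proof rests on a sharp lower bound for the norm of a function which crosses the levels $\pm1$ a given number of times.

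## 1 Introduction and Definitions

Anthony, Bartlett, Ishai and Shawe-Taylor [3] asked when every hypothesis that is within $\eta$ of a target on a random sample is within $\eta$ of it on most of the domain. For bounded hypothesis spaces and arbitrary targets, they showed that finite pseudo-dimension is necessary and sufficient. For the *restricted* problem, in which the target is itself a hypothesis, they showed by a specially constructed class that it is not necessary. They also found that the Lipschitz functions fail to generalise. It is natural to ask whether any of the infinite-dimensional classes used in regression can succeed. We answer this for all translation-invariant kernels.

### 1.1 The problem

Let $\mathcal H$ be a uniformly bounded set of real functions on $X$, and let $\eta>0$. The *error set* of $h$ for the target $t$ is
$$\mathrm{Err}(h,t)=\{x\in X:|h(x)-t(x)|\ge\eta\}.$$
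Given $t$, a distribution $\mathcal P$ on $X$ and $\epsilon\in(0,1)$, a sample is *unreliable* if, for some $h\in\mathcal H$, the set $\mathrm{Err}(h,t)$ misses the sample and has probability at least $\epsilon$.

**Definition 1** *We say that $\mathcal H$* validly generalises itself at tolerance $\eta$ *if, for all $\epsilon,\delta\in(0,1)$, there is $m_0$ with the following property. For every $t\in\mathcal H$, every $\mathcal P$ and every $m\ge m_0$, a sample drawn from $\mathcal P^m$ is unreliable with probability at most $\delta$. The least such $m_0$ is denoted $m_0(\eta,\epsilon,\delta)$. If this holds for all $\eta>0$, then $\mathcal H$* validly generalises itself.

Following [3], put
$$\mathrm{Ddim}_{\mathcal H}(\eta)=\sup_{t\in\mathcal H}\mathrm{VCdim}\{\mathrm{Err}(h,t):h\in\mathcal H\}.$$
By Theorem 3 of [3], whose proof treats each $\eta$ separately, $\mathcal H$ validly generalises itself at tolerance $\eta$ exactly when $\mathrm{Ddim}_{\mathcal H}(\eta)$ is finite.

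Now let $K$ be a real continuous positive definite function on $\Re^d$ with $K(0)=1$. By Bochner's theorem, $K(x)=\int e^{i\xi\cdot x}\,d\mu(\xi)$ for a symmetric probability measure $\mu$, the *spectral measure*. The real Hilbert space $\mathcal F$ with reproducing kernel $K(x-x')$ consists of the functions
$$f(x)=\int F(\xi)e^{i\xi\cdot x}\,d\mu(\xi),\qquad F\in L^2(\mu),\quad F(-\xi)=\overline{F(\xi)},\tag{1}$$
with $\|f\|=\|F\|_{L^2(\mu)}$. From now on, $X\subseteq\Re^d$ has non-empty interior and
$$\mathcal H=\{f|_X:f\in\mathcal F,\ \|f\|\le1\}.$$
We regard members of $\mathcal H$ as extended to $\Re^d$ with norm at most $1$. They map into $[-1,1]$, so we assume throughout that $0<\eta<2$.

### 1.2 Relevance to function learning and kernel methods

If $\mu$ has infinite support, then $\mathcal H$ has infinite pseudo-dimension, and the pseudo-dimension bounds of [3] give nothing. Its fat-shattering function at scale $\gamma$ is at most $1/\gamma^2$. By a theorem of Anthony and Bartlett [2], approximate interpolants therefore generalise if the tolerance is enlarged from $\eta$ to $\eta+\gamma$ off the sample. Recent work on realisable regression [4, 7] also leaves a gap between the two tolerances, since it concerns exact interpolants. Our results determine when the gap can be removed for kernel classes, and at what cost.

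The closest earlier work concerns whether $\mathcal F$ contains a non-zero constant function. For the Gaussian kernel it does not [14, Corollary 4.44]. Dette and Zhigljavsky [6] proved the same whenever $\mu$ has infinite support, has no atom at $0$ and is determined by its moments. They estimate the mean of a stationary process from its derivatives at a single point, and the variance of their estimator is the number $1/\kappa_n$ defined below. We use the same linear functional in Lemma 8. For the Gaussian kernel, Xu and Stein [16] study the norm of the interpolant of a constant, both at equally spaced points and from derivatives at one point. A distribution-free theory needs a bound for *every* configuration of points, and Theorem 5 supplies the sharp one.

## 2 The Spectral Measure and the Main Results

A measure on a line is *determinate* if all its moments are finite and no other measure on that line has the same moments. We prove the following characterisation.

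**Theorem 2** *Suppose that $X\subseteq\Re^d$ is compact, with non-empty interior. Then $\mathcal H$ validly generalises itself if and only if one of the following holds.*

- *$\mu$ has finite support.*
- *$\mu$ is concentrated on a line through the origin, is determinate, and has no atom at the origin.*

Thus, on a compact interval, the kernels $e^{-x^2/2}$, $1/(1+x^2)$ and $(\sin x)/x$ give valid generalisation, while the Laplace and Matérn kernels do not. The infinitely differentiable kernel with spectral density proportional to $\exp(-|\xi|^\alpha)$ does so exactly when $\alpha\ge1$. The Gaussian kernel in the plane does not.

Two further definitions are needed for the exact results. Suppose that $d=1$ and that $\mu$ has infinite support. Put
$$\frac1{\kappa_n}=\min\left\{\int Q^2d\mu:\ Q\text{ a real polynomial},\ \deg Q<n,\ Q(0)=1\right\},\tag{2}$$
$$N(\eta)=\sup\{n:\kappa_n<4/\eta^2\}.$$
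The number $1/\kappa_n$ is the Christoffel function of $\mu$ at $0$. The minimiser in (2) is unique, and hence even. It follows that $\kappa_{2k-1}=\kappa_{2k}$ and $\kappa_2=1$, so $N(\eta)$ is a positive even integer or infinity. If all moments are finite and $p_0,p_1,\dots$ are the orthonormal polynomials of $\mu$, then $\kappa_n=\sum_{j<n}p_j(0)^2$.

Next, let $Z$ be a multiset consisting of distinct reals $x_1,\dots,x_r$ with multiplicities $m_1,\dots,m_r$. Its *size* is $n=\sum m_j$. A smooth function *vanishes on $Z$* if it has a zero of order at least $m_j$ at each $x_j$. We say that $K$ *has a totally positive factor* if
$$K(x-x')=\int G(y-x)G(y-x')\,dy$$
for a real Schwartz function $G$ with the following property.

**(T)** For every $Z$ of size $n$, every non-trivial linear combination of the $n$ functions $G^{(i)}(\cdot-x_j)$, $0\le i<m_j$, has at most $n-1$ real zeros, counted with multiplicity.

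This is the zero-counting property of Karlin's extended totally positive kernels [9].

Let $S_{m,k}$ be the total length of the $k$ longest pieces into which $m$ independent uniform points cut $[0,1]$. If there are at most $k$ pieces, then $S_{m,k}=1$.

**Theorem 3** *Suppose that $K$ has a totally positive factor and that $X$ is an interval, bounded or not. Then*
$$\mathrm{Ddim}_{\mathcal H}(\eta)=N(\eta).$$
*Furthermore, if $N(\eta)=2k$ is finite, then*
$$m_0(\eta,\epsilon,\delta)=\min\{m:\Pr(S_{m,k}\ge\epsilon)\le\delta\}.$$
*In particular, $m_0(\eta,\epsilon,\delta)\sim(k/\epsilon)\ln(1/\epsilon)$ as $\epsilon\to0$, with $\eta$ and $\delta$ fixed.*

**Corollary 4** *Let $X$ be an interval. For the Gaussian kernel of any bandwidth,*
$$\frac{8\pi}{\eta^4}-2<\mathrm{Ddim}_{\mathcal H}(\eta)<\frac{8\pi}{\eta^4}+1.$$
*For the kernel $K(x)=\operatorname{sech}x$, with $\gamma_0$ denoting Euler's constant,*
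$$\mathrm{Ddim}_{\mathcal H}(\eta)\sim\frac{e^{-\gamma_0}}8\exp\left(\frac{4\pi}{\eta^2}\right)\qquad(\eta\to0).$$

The main step is the following inequality. It says that the cheapest way to meet the levels $\pm1$ a total of $n$ times is to do so at a single point.

**Theorem 5** *Suppose that $K$ has a totally positive factor, that $f\in\mathcal F$, and that $1-f^2$ vanishes on a multiset $Z$ of size $n$. Then $\|f\|^2\ge\kappa_n$. Equality is attainable if and only if $Z$ is one point repeated $n$ times.*

In particular, the matrix $\Gamma=(K(x_i-x_j))$ of any $n$ distinct points satisfies $\sigma^T\Gamma^{-1}\sigma\ge\kappa_n$ for all $\sigma\in\{-1,1\}^n$. Taking $\sigma=(1,\dots,1)$ shows that the one-point design of [6] is the least informative design for estimating the mean.

## 3 Characterising with the Moments

In this section, we prove Theorem 2 for $d=1$. We begin with a way of finding shattered sets, valid in any dimension.

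**Lemma 6** *Suppose that $\|f\|<2$, and that $f=\eta$ at $n$ points of $X$ whose evaluation functionals on $\mathcal F$ are linearly independent. Then $\mathrm{Ddim}_{\mathcal H}(\eta)\ge n$.*

**Proof:** Take $t=-f/2$. Given a subset of the points, choose $u\in\mathcal F$ equal to $1$ on that subset and to $-1$ on the other points. For small $s>0$, the function $h=f/2+su$ belongs to $\mathcal H$. The difference $h-t$ equals $\eta+s$ on the subset and $\eta-s$ on the other points. □

For the rest of this section, $d=1$ and $\mu$ has infinite support. Its moments need not be finite.

**Proposition 7** $\mathrm{Ddim}_{\mathcal H}(\eta)\ge N(\eta)$.

**Proof:** Let $A=4/\eta^2$ and suppose that $\kappa_n<A$. Put $\zeta_s(\xi)=(e^{is\xi}-1)/(is)$. We claim that, for all sufficiently small $s>0$, every non-zero complex polynomial $Q$ of degree less than $n$ satisfies
$$|Q(0)|^2<A\int|Q(\zeta_s(\xi))|^2\,d\mu(\xi).\tag{3}$$
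If not, take counterexamples with $s\to0$, normalise their coefficient vectors, and pass to a limit $Q\ne0$. Since $\zeta_s(\xi)\to\xi$, Fatou's lemma gives $A\int|Q|^2d\mu\le|Q(0)|^2$. The left side is positive because the support is infinite. The real part of $Q/Q(0)$ then shows that $\kappa_n\ge A$, a contradiction.

Choose $s$ small enough that (3) holds and $X$ contains points $x_j=x_0+js$ for $0\le j<n$. Let $\Gamma=(K(x_i-x_j))$. For a real vector $c\neq0$, applying (3) to $Q(z)=\sum_jc_j(1+isz)^j$ gives
$$\Big(\sum_jc_j\Big)^2<A\,c^T\Gamma c.$$
In particular, $\Gamma$ is invertible. Take $c=\Gamma^{-1}(1,\dots,1)^T$ and $f=\sum_jc_jK(\cdot-x_j)$. Then $f(x_j)=1$ for all $j$, and $\|f\|^2=c^T\Gamma c=\sum_jc_j$. Hence $\|f\|^2<A$, and Lemma 6 applies to $\eta f$. □

For an upper bound we use the minimiser $Q$ in (2). Its zeros are real. Indeed, a factor $|1-\xi/z|^2$ with $z$ non-real could be replaced by $(1-\xi\operatorname{Re}(1/z))^2$, which would reduce the integral. Since $Q$ is even,
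$$Q(\xi)=\prod_{i=1}^q\left(1-\frac{\xi^2}{a_i^2}\right),\qquad a_i>0,\quad 2q<n.$$
Let $\ell_n=\pi/\max_ia_i$, with $\ell_n=\infty$ if $q=0$. The Rolle argument in the next proof is a case of Pólya's mean value theorem [13].

**Lemma 8** *If $f\in\mathcal F$ and $1-f$ has $n$ zeros in an interval $I$ of length less than $\ell_n$, then $\|f\|^2\ge\kappa_n$. If $f$ is smooth, the zeros may be counted with multiplicity.*

**Proof:** Let $L=\prod_{i=1}^q(1+a_i^{-2}\,d^2/dx^2)$. Since $Q\in L^2(\mu)$, formula (1) shows that $f$ has $2q$ continuous derivatives and that
$$|Lf(x)|=\left|\int Q(\xi)F(\xi)e^{i\xi x}d\mu(\xi)\right|\le\frac{\|f\|}{\sqrt{\kappa_n}}.$$
If $x_0$ is the midpoint of $I$, then $c(x)=\cos(a_i(x-x_0))$ is positive on $I$, and
$$u''+a_i^2u=\frac1c\left(c^2(u/c)'\right)'.$$
By Rolle's theorem, each factor of $L$ loses at most two zeros in $I$. Hence $L(1-f)=1-Lf$ has a zero, and so $\|f\|\ge\sqrt{\kappa_n}$. □

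**Theorem 9** *Suppose that $X\subseteq\Re$ has finite diameter $D$. If $\kappa_n>4/\eta^2$, then*
$$\mathrm{Ddim}_{\mathcal H}(\eta)<4n\left(1+\frac D{\ell_n}\right).$$
*Consequently, with $\eta_c=\lim_{n\to\infty}2/\sqrt{\kappa_n}$, the class $\mathcal H$ validly generalises itself at every tolerance above $\eta_c$ and at no tolerance below $\eta_c$.*

**Proof:** Cover the convex hull of $X$ by $M=\lfloor D/\ell_n\rfloor+1$ intervals of length less than $\ell_n$. For $h,t\in\mathcal H$, apply Lemma 8 to $\pm(h-t)/\eta$. This shows that $|h-t|=\eta$ has at most $2(n-1)M$ solutions in the hull.

If $x_1<\dots<x_v$ are shattered, then some $h$ errs at exactly those $x_i$ with even index. This gives a solution in each $(x_{2i-1},x_{2i}]$. Thus $\lfloor v/2\rfloor\le2(n-1)M$, which proves the bound. The last statement follows from this bound and Proposition 7. □

It remains to decide when $\eta_c=0$. If some moment is infinite, the polynomials in $L^2(\mu)$ have bounded degree. Then $\kappa_n$ is eventually constant and $\eta_c>0$. If all moments are finite, we use two classical facts [1, Chapter 2]:

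- if $\mu$ is indeterminate, then $\sum_jp_j(0)^2<\infty$;
- if $\mu$ is determinate, then $\sum_jp_j(0)^2=1/\mu(\{0\})$, where $1/0=\infty$.

So $\eta_c=0$ exactly when $\mu$ is determinate and has no atom at $0$. Finally, a spectral measure of finite support, in any dimension, gives a finite-dimensional $\mathcal F$. In that case the pseudo-dimension is finite and [3] applies. This proves Theorem 2 for $d=1$.

As an example, an arbitrarily small bias term destroys valid generalisation for the Gaussian kernel. For $0<\rho<1$, the kernel $\rho+(1-\rho)e^{-x^2/2}$ has $\eta_c=2\sqrt\rho$.

## 4 Relationships Between Crossings and Norm

In this section, we prove Theorem 5. We move the points of $Z$ and show that the least possible norm is never stationary unless they all coincide. Differentiating with respect to the nodes and then counting zeros is a familiar method in optimal quadrature [11, 10]. The additional ingredient here is Lemma 10.

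Assume that $K$ has a totally positive factor $G$. Then $\mu$ has a Schwartz density, and we shall use the following consequences.

- Members of $\mathcal F$ are smooth, and each derivative is bounded uniformly by a constant times the norm.
- By the Riemann–Lebesgue lemma, $f(a)\to0$ and $\langle f,\tilde f(\cdot-a)\rangle\to0$ as $|a|\to\infty$, for all $f,\tilde f\in\mathcal F$.
- The map $x\mapsto\phi_x=K(\cdot-x)$ is smooth into $\mathcal F$, and its derivatives $\phi_x^{[i]}$ satisfy $\langle f,\phi_x^{[i]}\rangle=f^{(i)}(x)$.
- The map $g\mapsto f_g$, where $f_g(x)=\int g(y)G(y-x)\,dy$, is an isometry from the closed span of the translates of $G$ in $L^2(\Re)$ onto $\mathcal F$.

For a multiset $Z$, let $U_Z$ be the span of the functions in (T). Its image under this isometry is
$$V_Z=\operatorname{span}\{\phi_{x_j}^{[i]}:1\le j\le r,\ 0\le i<m_j\}.$$
By (T), these spanning functions are linearly independent.

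The integral in the next proof is de Bruijn's Pfaffian formula [5], written in exterior notation.

**Lemma 10** *Suppose that $f$ is a non-zero member of $V_Z$ and that $f'$ vanishes on $Z$. Then $f$ has no real zero, and $f'$ has no real zero outside $Z$.*

**Proof:** Let $Z$ have size $n$, and let $u(y)\in\Re^n$ be the column vector of the functions in (T). Write $f=f_g$, with $g=c\cdot u$ and $c\ne0$. Integration by parts gives $f'(x)=\int g'(y)G(y-x)\,dy$, so the hypothesis says that $\int g'u\,dy=0$. Consider the skew-symmetric matrix and the corresponding bivector
$$B=\int\left(u\,u'^T-u'u^T\right)dy,\qquad\omega=\int u\wedge u'\,dy=\sum_{i<j}B_{ij}\,e_i\wedge e_j.$$
Then $Bc=2\int g'u\,dy=0$. Put $k=\lfloor n/2\rfloor$. Since bivectors commute, the $k$th exterior power of $\omega$ is
$$\omega^k=k!\int_{y_1<\dots<y_k}u(y_1)\wedge u'(y_1)\wedge\dots\wedge u(y_k)\wedge u'(y_k)\,dy_1\cdots dy_k.\tag{4}$$

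Suppose first that $n=2k$. The determinant
$$\det[u(y_1),u'(y_1),\dots,u(y_k),u'(y_k)]$$
cannot vanish for $y_1<\dots<y_k$, since a non-zero member of $U_Z$ would then have $n$ zeros. It therefore has constant sign on this connected region. By (4), $\omega^k\ne0$, so $B$ is invertible. This contradicts $Bc=0$. Hence the hypotheses of the lemma force $n$ to be odd.

So $n=2k+1$. For $y_1<\dots<y_k$, put
$$\Delta(y_1,\dots,y_k;y)=\det[u(y_1),u'(y_1),\dots,u(y_k),u'(y_k),u(y)].$$
By (T), this is non-zero whenever $y\notin\{y_1,\dots,y_k\}$. As a function of $y$, it belongs to $U_Z$ and has a zero of order at least two at each $y_i$. By (T) again, these orders are exactly two, so it does not change sign. Its sign is the same for all $y_1,\dots,y_k$, because the region $y_1<\dots<y_k<y$ is connected. Thus
$$g_0(y)=\int_{y_1<\dots<y_k}\Delta(y_1,\dots,y_k;y)\,dy_1\cdots dy_k$$
is everywhere positive or everywhere negative. (When $k=0$ there is no integration.) By (4), $g_0=c_0\cdot u$, where $c_0$ is defined by
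$$\omega^k\wedge v=k!\,(c_0\cdot v)\,e_1\wedge\dots\wedge e_n\qquad(v\in\Re^n).$$

In particular, $\omega^k\ne0$. We may therefore write $\omega=v_1\wedge v_2+\dots+v_{2k-1}\wedge v_{2k}$ with linearly independent $v_i$. The kernel of $B$ is the line orthogonal to all the $v_i$. It contains $c_0$, since $\omega^k\wedge v_i=0$. So $g$ is a non-zero multiple of $g_0$. The case $n=1$ of (T) shows that $G$ has no zero, and it follows that $f=f_g$ has no zero.

Finally, if $f'(z)=0$ with $z\notin Z$, then $f$ and $Z\cup\{z\}$ satisfy the hypotheses of the lemma. This is impossible, because that multiset has even size. □

Fix positive integers $m_1,\dots,m_r$ and signs $\sigma_1,\dots,\sigma_r\in\{-1,1\}$. For $x_1<\dots<x_r$, let $E(x_1,\dots,x_r)$ be the least value of $\|f\|^2$ subject to
$$f(x_j)=\sigma_j,\qquad f^{(i)}(x_j)=0\quad(1\le i<m_j),\qquad 1\le j\le r.\tag{5}$$

**Proposition 11** *The function $E$ is smooth. If $r\ge2$, it has no critical point.*

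**Proof:** Let $\Gamma$ be the Gram matrix of the functions $\phi_{x_j}^{[i]}$, $0\le i<m_j$, and let $b$ be the vector of right-hand sides in (5). The minimiser is $f=\sum_{j,i}c_{ji}\phi_{x_j}^{[i]}$, where $c=\Gamma^{-1}b$. Thus $E=b^T\Gamma^{-1}b$ is smooth, and
$$\frac{\partial E}{\partial x_j}=-c^T\frac{\partial\Gamma}{\partial x_j}c=-2\sum_{i<m_j}c_{ji}f^{(i+1)}(x_j)=-2c_{j,m_j-1}\,f^{(m_j)}(x_j).$$
Suppose that all these derivatives are zero. Form a multiset $Z$ by giving $x_j$ multiplicity $m_j-1$ if $c_{j,m_j-1}=0$, and multiplicity $m_j$ otherwise. Then $f\in V_Z$. By (5), $f'$ vanishes to order at least $m_j-1$ at $x_j$. In the second case we also have $f^{(m_j)}(x_j)=0$. So $f'$ vanishes on $Z$.

By Lemma 10, $f$ has no zero, and hence $\sigma_1=\sigma_2$. Rolle's theorem now gives a zero of $f'$ strictly between $x_1$ and $x_2$. This contradicts the other conclusion of Lemma 10. □

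We also need to know what happens when points merge. Let $Z$ consist of $z_1,\dots,z_n$, with repetitions allowed. Let $f_Z$ be the function of least norm for which $1-f_Z$ vanishes on $Z$. For $1\le j\le n$, let $\psi_j\in\mathcal F$ be the divided difference of $x\mapsto\phi_x$ at $z_1,\dots,z_j$. The $\psi_j$ form a basis of $V_Z$ and depend continuously on $(z_1,\dots,z_n)$. The constraints on $f_Z$ are $\langle f_Z,\psi_1\rangle=1$ and $\langle f_Z,\psi_j\rangle=0$ for $j>1$. Therefore
$$(z_1,\dots,z_n)\mapsto f_Z\ \text{ is continuous from }\Re^n\text{ to }\mathcal F.\tag{6}$$

When all the $z_j$ equal $x$, the constraints say that $\int Q(\xi)F(\xi)e^{i\xi x}d\mu=Q(0)$ for every polynomial $Q$ of degree less than $n$. The solution of least norm has $F(\xi)e^{i\xi x}=\sum_{j<n}p_j(0)p_j(\xi)$. Hence
$$\|f_Z\|^2=\kappa_n\quad\text{when }Z\text{ is one point repeated }n\text{ times}.\tag{7}$$

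**Lemma 12** *For all positive integers $a$ and $b$, we have $\kappa_{a+b}<\kappa_a+\kappa_b$.*

**Proof:** Take $r=2$, with multiplicities $a,b$ and both signs positive. By translation invariance, $E$ depends only on $s=x_2-x_1$. By Proposition 11, it is strictly monotone on $(0,\infty)$. It tends to $\kappa_{a+b}$ as $s\to0$, by (6) and (7). It is at least $\kappa_{a+b}$ for small $s$, by Lemma 8. So it is strictly increasing. As $s\to\infty$, the off-diagonal blocks of $\Gamma$ tend to zero while the diagonal blocks are constant. Hence $E\to\kappa_a+\kappa_b$. □

Strict subadditivity prevents a minimising sequence from splitting into distant pieces, as in the concentration-compactness method [12].

**Proof of Theorem 5:** Let $\lambda_n$ be the infimum of $\|f\|^2$ over all $f$ for which $1-f^2$ vanishes on some multiset of size $n$. By (7), $\lambda_n\le\kappa_n$. We use induction on $n$, and first show that the infimum is attained.

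Take a minimising sequence $f_\nu$, with corresponding zeros $z_1^\nu\le\dots\le z_n^\nu$. Passing to a subsequence, we may assume that each gap $z_{j+1}^\nu-z_j^\nu$ converges in $[0,\infty]$. The gaps that tend to infinity divide the zeros into $s$ blocks, of sizes $n_1,\dots,n_s$. Let $a_i^\nu$ be the first zero in block $i$. Passing to a further subsequence, we may assume that $f_\nu(\cdot+a_i^\nu)$ converges weakly to some $\tilde f_i$, for each $i$.

Weak convergence gives pointwise convergence of every derivative. The bounds on the derivatives make this convergence locally uniform. By Rolle's theorem, when $p$ zeros converge to one point, the limit function has a zero of order at least $p$ there. Hence $1-\tilde f_i^{\,2}$ vanishes on a multiset of size $n_i$.

Put $W=\sum_i\|\tilde f_i\|^2$ and $v_\nu=\sum_i\tilde f_i(\cdot-a_i^\nu)$. Weak convergence gives $\langle f_\nu,v_\nu\rangle\to W$. The blocks move apart, so $\|v_\nu\|^2\to W$. Therefore $\|f_\nu-v_\nu\|^2\to\lambda_n-W$, and so
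$$W\le\lambda_n\le\kappa_n.$$
If $s\ge2$, the induction hypothesis and Lemma 12 give $W\ge\sum_i\kappa_{n_i}>\kappa_n$, a contradiction. Thus $s=1$ (as is automatic when $n=1$), and $\tilde f_1$ attains the infimum.

Now let $f$ be any function attaining the infimum, and let $Z$ be any multiset of size $n$ on which $1-f^2$ vanishes. At each point $x_j$ of $Z$, only one of the factors $1-f$ and $1+f$ is zero. So $f$ satisfies (5) with $\sigma_j=f(x_j)$. The corresponding function $E$ is everywhere at least $\lambda_n$, and it equals $\lambda_n$ at $(x_1,\dots,x_r)$. This is therefore a critical point, and Proposition 11 forces $r=1$. By (7), $\lambda_n=\kappa_n$. This proves both the inequality and the statement about equality. □

## 5 The Exact Dimension and Sample Length

In this section, $K$ has a totally positive factor and $X$ is an interval. Theorem 5 allows us to describe the error sets.

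**Proposition 13** *Suppose that $N(\eta)=2k$ is finite. For all $h,t\in\mathcal H$, the set $\mathrm{Err}(h,t)$ is a union of at most $k$ intervals. Furthermore, there are a target $t\in\mathcal H$ and a non-degenerate compact interval $J\subseteq X$ such that every union of $k$ disjoint non-degenerate closed subintervals of $J$ equals $\mathrm{Err}(h,t)$ for some $h\in\mathcal H$.*

**Proof:** By the definition of $N(\eta)$,
$$\kappa_{2k}<4/\eta^2\le\kappa_{2k+1}=\kappa_{2k+2}.$$
Let $f=(h-t)/\eta$, so that $\|f\|^2\le4/\eta^2$. The set $\{x\in\Re:|f(x)|\ge1\}$ is compact. Each of its components supplies two zeros of $1-f^2$: its two endpoints, or a multiple zero if it is a single point. If there were $k+1$ components, we would have $2k+2$ zeros, not all equal. Theorem 5 would then give $\|f\|^2>\kappa_{2k+2}$, a contradiction. This proves the first statement.

Let $x_0$ be an interior point of $X$, and let $f_0$ be the function $f_Z$ for $Z$ equal to $x_0$ repeated $2k$ times. By (7), the target $t=-\eta f_0/2$ has norm less than $1$. By (6), there is an interval $J\subseteq X$ around $x_0$ such that, for every $Z=\{z_1<\dots<z_{2k}\}\subseteq J$, the function
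$$h=t+\eta f_Z=\frac\eta2f_0+\eta(f_Z-f_0)$$
also has norm less than $1$. Then $\|f_Z\|^2<4/\eta^2\le\kappa_{2k+1}$. By Theorem 5, the $z_j$ are the only zeros of $1-f_Z^2$, and they are simple. Since $f_Z$ tends to zero at infinity,
$$\mathrm{Err}(h,t)=[z_1,z_2]\cup\dots\cup[z_{2k-1},z_{2k}].\qquad\square$$

**Proof of Theorem 3:** Proposition 7 gives $\mathrm{Ddim}_{\mathcal H}(\eta)\ge N(\eta)$, so we may assume that $N(\eta)=2k$ is finite. A union of $k$ intervals cannot contain exactly the odd-numbered points among $2k+1$ points in increasing order. Proposition 13 therefore gives $\mathrm{Ddim}_{\mathcal H}(\eta)=2k$.

Now fix $t$ and $\mathcal P$. Generate the sample by applying the quantile function of $\mathcal P$ to $m$ independent uniform points of $[0,1]$. Each open gap left by the sample, including the two outer gaps, has probability at most the length of the corresponding piece of $[0,1]$. An error set that misses the sample lies in at most $k$ gaps, and so has probability at most $S_{m,k}$. Thus the sample is unreliable with probability at most $\Pr(S_{m,k}\ge\epsilon)$.

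Conversely, take $t$ and $J$ from Proposition 13, and let $\mathcal P$ be uniform on $J$. An error set can miss the sample and fill the $k$ longest gaps in $J$ as nearly as we please. So the sample is unreliable whenever $S_{m,k}>\epsilon$. Since $\Pr(S_{m,k}=\epsilon)=0$, the worst-case probability of an unreliable sample is exactly $\Pr(S_{m,k}\ge\epsilon)$. This is non-increasing in $m$, and the formula for $m_0$ follows.

For fixed $k$, each of the $k$ longest pieces has length $(1+o(1))(\ln m)/m$ in probability [8]. This gives the asymptotic statement. □

**Proof of Corollary 4:** We use the classical consequence of Rolle's theorem that a non-zero sum $\sum_jQ_j(z)e^{b_jz}$, with distinct real $b_j$ and real polynomials $Q_j$ of degree less than $m_j$, has at most $\sum_jm_j-1$ real zeros counted with multiplicity. Write $w_j=4^{-j}\binom{2j}j$.

For the Gaussian kernel, we may rescale $X$ and take $K(x)=e^{-x^2/2}$. A factor is $G(y)=(2/\pi)^{1/4}e^{-y^2}$. Each combination in (T) is $e^{-y^2}$ times a sum of the above form in $z=y$, so (T) holds. The spectral measure is standard normal, and the Hermite polynomials give $p_{2j}(0)^2=w_j$. Hence
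$$\kappa_{2k}=\sum_{j<k}w_j=2k\,w_k.$$
Wallis's inequalities $1/(\pi(k+\tfrac12))<w_k^2<1/(\pi k)$ yield
$$\frac4\pi\left(k-\frac12\right)<\kappa_{2k}^2<\frac{4k}\pi.$$
So $\kappa_{2k}<4/\eta^2$ holds if $k\le4\pi/\eta^4$, and fails if $k\ge4\pi/\eta^4+1/2$. The first assertion follows from Theorem 3.

For $K(x)=\operatorname{sech}x$, a factor is $G(y)=\sqrt2\exp(y-e^{2y}/2)$, as the substitution $z=e^{2y}$ shows. Each combination in (T) is $e^y$ times a sum of the above form in this variable $z$, so (T) holds again. The spectral density is $\frac12\operatorname{sech}(\pi\xi/2)$. Its orthonormal polynomials are of Meixner–Pollaczek type and satisfy
$$\xi p_j=(j+1)p_{j+1}+jp_{j-1}.$$
Thus $p_{2j}(0)^2=w_j^2$, and $\kappa_{2k}=\sum_{j<k}w_j^2$ is one of Landau's constants. Watson [15] showed that
$$\sum_{j<k}w_j^2=\frac{\ln(16k)+\gamma_0}\pi+O(1/k).$$
The second assertion follows from Theorem 3. □

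## 6 The Multivariate Case

In this section, we complete the proof of Theorem 2. In two or more dimensions a level set is typically a hypersurface, and this leaves room for arbitrarily large shattered sets.

**Proposition 14** *Suppose that the support of $\mu$ is infinite and is not contained in a line through the origin. Then $\mathrm{Ddim}_{\mathcal H}(\eta)=\infty$ for all $0<\eta<2$.*

**Proof:** We may assume that $0$ is an interior point of $X$. Let $\mathcal A$ consist of the functions (1) for which $F$ has bounded support. It is an infinite-dimensional space of entire functions.

Choose a ball $\Omega$ about the origin so large that $\mu(\Omega)>\eta^2/4$ and the matrix $\Sigma=\int_\Omega\xi\xi^Td\mu$ has rank at least two. For $a\in\Re^d$, the function
$$u_a(x)=\int_\Omega(a\cdot\xi)\sin(\xi\cdot x)\,d\mu(\xi)$$
belongs to $\mathcal A$, and satisfies $u_a(0)=0$ and $\nabla u_a(0)=\Sigma a$.

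Call $f\in\mathcal A$ *regular* if $\|f\|<2$, $f(0)=\eta$ and $\nabla f(0)\ne0$. Such functions exist: add a suitable small $u_a$ to $\eta\,\mu(\Omega)^{-1}\int_\Omega\cos(\xi\cdot x)\,d\mu$. For regular $f$, restrict the members of $\mathcal A$ to the hypersurface $\{f=\eta\}$, and let $\rho(f)$ be the dimension of the resulting space of germs at $0$. If $\rho(f)\ge n$, the hypersurface contains $n$ points of $X$ with independent evaluation functionals. So Lemma 6 gives $\rho(f)\le\mathrm{Ddim}_{\mathcal H}(\eta)$.

Suppose that $\mathrm{Ddim}_{\mathcal H}(\eta)$ is finite, and choose a regular $f$ for which $\rho=\rho(f)$ is largest. Choose $a$ so that $\Sigma a$ and $\nabla f(0)$ are linearly independent. For small $s$, the function $f_s=f+su_a$ is regular. By the implicit function theorem, $\{f_s=\eta\}$ has a local parametrisation $\theta_s(z)$, for $z$ near $0$ in $\Re^{d-1}$, which is analytic in $(s,z)$ and satisfies $\theta_s(0)=0$.

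For $g\in\mathcal A$, let $R_sg$ be the germ of $g\circ\theta_s$ at $0$, and let $R_s^pg$ be its Taylor polynomial of degree $p$. The map $R_0$ has rank $\rho$ and its germs are analytic, so $R_0^p$ has rank $\rho$ for some $p$. By continuity and the maximality of $\rho$,
$$\operatorname{rank}R_s^p\ge\rho\ge\operatorname{rank}R_s$$
for small $s$. Since $\ker R_s\subseteq\ker R_s^p$, these two kernels are equal.

As $\mathcal A$ is infinite-dimensional, it contains a function $g\ne0$ whose derivatives of order at most $p$ all vanish at $0$. Then $R_s^pg=0$, and hence $R_sg=0$, for all small $s$. The lowest non-zero homogeneous term in the Taylor series of $g$ must therefore vanish on the tangent hyperplane of each $\{f_s=\eta\}$ at $0$. These hyperplanes have normals $\nabla f(0)+s\Sigma a$, so they are distinct. A non-zero polynomial cannot vanish on infinitely many hyperplanes, and we have a contradiction. □

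It remains to consider a measure concentrated on a line $\Re v$. Every member of $\mathcal F$ is then a function of $v\cdot x$. So $\mathrm{Ddim}_{\mathcal H}$ is that of the corresponding one-dimensional class on $\{v\cdot x:x\in X\}$. This set is compact and has non-empty interior, so Section 3 applies. This completes the proof of Theorem 2.

## 7 Conclusions

The restricted problem of [3] distinguishes between kernel classes that all have infinite pseudo-dimension and fat-shattering function at most $1/\gamma^2$. With the Gaussian kernel on an interval, $\mathrm{Ddim}_{\mathcal H}(\eta)$ grows like $\eta^{-4}$. With the kernel $\operatorname{sech}x$, it is exponential in $\eta^{-2}$. With a Matérn kernel, a bias term or the Gaussian kernel in the plane, it is infinite for all small $\eta$.

Two matters are left open. Theorem 9 does not decide, for a general kernel, what happens at the critical tolerance $\eta_c$ itself. Also, for kernels without a totally positive factor we have only the bounds of Proposition 7 and Theorem 9, and we do not know which of them satisfy the inequality of Theorem 5.

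## References

[1] Akhiezer, N.I. (1965). *The Classical Moment Problem and Some Related Questions in Analysis*, Oliver and Boyd.

[2] Anthony, M. and Bartlett, P.L. (2000). Function learning from interpolation. *Combinatorics, Probability and Computing*, 9(3): 213–225.

[3] Anthony, M., Bartlett, P.L., Ishai, Y. and Shawe-Taylor, J. (1996). Valid generalisation from approximate interpolation. *Combinatorics, Probability and Computing*, 5(3): 191–214.

[4] Attias, I., Hanneke, S., Kalavasis, A., Karbasi, A. and Velegkas, G. (2023). Optimal learners for realizable regression: PAC learning and online learning. In *Advances in Neural Information Processing Systems 36*.

[5] de Bruijn, N.G. (1955). On some multiple integrals involving determinants. *Journal of the Indian Mathematical Society*, 19: 133–151.

[6] Dette, H. and Zhigljavsky, A. (2021). Reproducing kernel Hilbert spaces, polynomials and the classical moment problem. arXiv:2101.11968.

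[7] Høgsgaard, M.M., Larsen, K.G. and Zou, L.-Y. (2026). The interplay between interpolation and aggregation in regression: optimal sample complexity. arXiv:2605.29819.

[8] Holst, L. (1980). On the lengths of the pieces of a stick broken at random. *Journal of Applied Probability*, 17: 623–634.

[9] Karlin, S. (1968). *Total Positivity*, Volume I, Stanford University Press.

[10] Karvonen, T., Kanagawa, M. and Särkkä, S. (2019). On the positivity and magnitudes of Bayesian quadrature weights. *Statistics and Computing*, 29: 1317–1333.

[11] Larkin, F.M. (1970). Optimal approximation in Hilbert spaces with reproducing kernel functions. *Mathematics of Computation*, 24: 911–921.

[12] Lions, P.-L. (1984). The concentration-compactness principle in the calculus of variations. The locally compact case, part 1. *Annales de l'Institut Henri Poincaré, Analyse Non Linéaire*, 1: 109–145.

[13] Pólya, G. (1922). On the mean-value theorem corresponding to a given linear homogeneous differential equation. *Transactions of the American Mathematical Society*, 24: 312–324.

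[14] Steinwart, I. and Christmann, A. (2008). *Support Vector Machines*, Springer.

[15] Watson, G.N. (1930). The constants of Landau and Lebesgue. *Quarterly Journal of Mathematics*, 1: 310–318.

[16] Xu, W. and Stein, M.L. (2017). Maximum likelihood estimation for a smooth Gaussian random field model. *SIAM/ASA Journal on Uncertainty Quantification*, 5: 138–175.
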